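\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\re}{\mathbb{R}}
\newcommand{\cpx}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\range}{range}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\numberwithin{equation}{section}

\begin{document}

\title[Positive maps and random separable matrices]
{Zeros of Positive Maps and Unique Decompositions of Random Separable Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be a positive combination of $r$ independent random matrices
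$(uu^T)\otimes(vv^T)$, with unit vectors $u,v\in\re^n$. We ask how large $r$
can be if $A$ is to have no other separable decomposition, of any length.
Sums of squares of bilinear forms can certify this only for $r<n^2$.
We show that the true threshold has order $n^3$, the order of the generic rank.
For $r\le cn^3$, with high probability, some positive map vanishes exactly at
the $r$ given points. Then $A$ lies on the boundary of the separable cone, its
decomposition is unique, and the semidefinite algorithm of Nie and Zhang
recovers it in finitely many steps. For $r\ge(1/8+o(1))n^3$, the matrix $A$ is
an interior point. We also find the order of the threshold for multipartite
quantum states and for nonnegative forms of every even degree $d\ge4$.
The proof interpolates the points one at a time by a martingale whose
increments have uniformly small variance in all directions.
\end{abstract}

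\maketitle

\section{Introduction}

Let $\mc{S}^p$ be the space of real symmetric $p\times p$ matrices.
The {\it bi-sphere} is the set of pairs $(u,v)$ of unit vectors in
$\re^p\times\re^q$. A random point of it is always uniformly distributed.

\subsection{Zeros of positive maps}

A linear map $\Phi:\mc{S}^p\to\mc{S}^q$ is {\it positive} when it preserves
positive semidefiniteness. Equivalently, the bi-quadratic form
\[
B(x,y)=y^T\Phi(xx^T)y
\]
is nonnegative (cf.~\cite{Choi}). By a {\it zero} of $\Phi$ we mean a zero of
$B$ on the bi-sphere.

How many zeros of a positive map can be prescribed? Bi-quadratic forms make up
a space of dimension $\frac14p(p+1)q(q+1)$. A zero of a nonnegative form is a
critical point, so it imposes $p+q-1$ linear conditions. For $p=q=n$, this
count leaves room for about $n^3/8$ general points, but it ignores positivity.
The evident way to ensure positivity is to add squares of bilinear forms.
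That fails for $n^2$ general points, since no nonzero bilinear form vanishes
at all of them.

\subsection{Uniqueness of S-decompositions}

A matrix is {\it separable} if it has an {\it S-decomposition}
\begin{equation}\label{eq:A}
A=\sum_{j=1}^r c_j\,(u_ju_j^T)\otimes(v_jv_j^T),
\end{equation}
with $c_j>0$ and $(u_j,v_j)$ on the bi-sphere. The cone $\mathscr{S}^{p,q}$ of
such matrices is dual to the cone of positive maps. We call \eqref{eq:A}
{\it unique} if every S-decomposition of $A$, of any length, agrees with it
after proportional terms are merged and the terms are reordered.

Nie and Zhang \cite{NZ} gave a semidefinite algorithm for computing
S-decompositions, and proved that it terminates under additional assumptions.
In their last two examples the points $(u_j,v_j)$ are random, and the algorithm
returns exactly these points. Yet its objective is random, and it makes no
attempt to minimize the length. The reason is that the decompositions in those
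examples are unique. It is natural to ask how far this persists as $r$ grows.

For complex product vectors, Alfsen and Shultz \cite{AS} proved generic
uniqueness for $r\le\max(p,q)$. For $r\le(p-1)(q-1)$, the range of a generic
$A$ contains no further product vector, by the trisecant lemma \cite{CC}, and
this again gives uniqueness. An efficient algorithm for a part of that range is
in \cite{JLV}. Special separable states with unique decompositions, and boundary
states of full rank, are studied in \cite{CD,HK,Kye}. Identifiability theorems
for tensors reach almost the generic rank (cf.~\cite{MM}). However, they
compare only decompositions of the same length, whereas a convex relaxation
sees all the longer ones too.

\subsection{Contributions}

We answer both questions up to a constant factor. Suppose
$n\le p,q\le\kappa n$, with $\kappa$ fixed and $n$ large, and let the $r$
points in \eqref{eq:A} be independent and random. There is a constant
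$c=c(\kappa)>0$ with the following properties
(Theorems~\ref{thm:threshold} and \ref{thm:sdp}).

\begin{itemize}
\item Let $r\le cn^3$. With probability at least $1-\exp(-n^c)$, there is a
positive map whose zeros are exactly the points $(\pm u_j,\pm v_j)$. For all
weights $c_j>0$, the matrix $A$ then lies on the boundary of
$\mathscr{S}^{p,q}$ and \eqref{eq:A} is unique. The algorithm of \cite{NZ}
terminates and returns \eqref{eq:A}, whatever objective it uses.

\item Let $r\ge\frac{p(p+1)q(q+1)}{4(p+q-1)}+p+q-1$. Almost surely, $A$ lies
in the interior of $\mathscr{S}^{p,q}$, and every point of the bi-sphere occurs
in some S-decomposition of $A$.
\end{itemize}

The first statement is the main result. To our knowledge, no uniqueness
theorem of this kind was known for random points beyond the order $n^2$.
The second statement follows from a known bound on the generic rank \cite{BC}.

The proof applies to forms of total degree $d\ge4$ on products of real or
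complex spheres, and gives the order $n^{d-1}$. In particular, a nonnegative
form of even degree $d$ in $n$ variables can vanish exactly at $cn^{d-1}$
random points of projective space. For sums of squares the limit has order
$n^{d/2}$.

Several ideas are borrowed. Proving uniqueness by interpolating values and
gradients is standard in super-resolution \cite{CF,LPST}. Random processes that
move orthogonally to the constraints already met appear in \cite{Kla,LM}, and
nearly isotropic increments appear in \cite{BDG}. Bounding a variance by tensor
contractions is standard in normal approximation \cite{NP}. Here the
randomness comes from the constraints themselves. The main step is to meet each
new constraint by an increment that has mean zero and is nearly isotropic.

Section~\ref{sc:pre} sets up the general problem and collects some estimates.
Section~\ref{sc:con} constructs the forms. Section~\ref{sc:dec} applies them to
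decompositions. Section~\ref{sc:ex} treats quantum states, moment problems and
tensors as examples.

\section{Preliminaries}\label{sc:pre}

\noindent{\bf Notation.}
Let $\F$ be $\re$ or $\cpx$, and let $b=\dim_\re\F$. We fix dimensions
$n_1,\dots,n_k$ and degrees $d_1,\dots,d_k\ge1$ such that
\begin{equation}\label{eq:format}
d:=d_1+\dots+d_k\ge4,\qquad n\le n_a\le\kappa n\quad(1\le a\le k).
\end{equation}
If $\F=\cpx$, every $d_a$ is assumed even. The letters $c,C$, and the constants
implied by $O(\cdot)$ and $\asymp$, are positive and depend only on $d$ and
$\kappa$. They may change from line to line. The integer $n$ is always large.
A quantity is {\it negligible} if it is at most $\exp(-n^c)$ for all large $n$.
For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius
norm, and $\preceq$ is the semidefinite order.

\subsection{Forms on products of spheres}

Identify $\F^{n_1}\times\dots\times\F^{n_k}$ with $\re^D$. Let $X$ be the
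product of the $k$ unit spheres, with uniform probability measure $\mu$.
Let $V$ be the space of real polynomials in $z=(x_1,\dots,x_k)\in\re^D$ that
are homogeneous of degree $d_a$ in each $x_a$. If $\F=\cpx$, we also require
invariance under each substitution $x_a\mapsto e^{i\theta}x_a$.
Bi-quadratic forms are the case $\F=\re$, $k=2$, $d_1=d_2=2$. Put
\[
\tau=1+b\sum_a(n_a-1)\asymp n.
\]
For $z=(x_a)$ and $w=(y_a)$ in $X$, let $\theta_a=\arccos|\ip{x_a}{y_a}|$ and
\[
\dist(z,w)=\Big(\sum_a\theta_a^2\Big)^{1/2},\qquad
s(z,w)=\sum_a\frac{d_a}{d}\cos^2\theta_a .
\]
Thus $\dist(z,w)=0$ exactly when $z,w$ agree up to unit scalars in each factor.
The function $s(z,\cdot)$ is $1$-Lipschitz on $X$, and
\begin{equation}\label{eq:sdist}
s(z,w)\le1-\frac{\dist(z,w)^2}{3d}.
\end{equation}

Let $\mc{H}\subseteq V$ consist of the forms that are harmonic in each $x_a$.
It is a tensor product of spaces of spherical harmonics. It is irreducible
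under the product of the orthogonal (resp., unitary) groups, and
$N:=\dim\mc{H}\asymp n^d$. We use the inner product
\[
\ip{G}{Y}=N\int GY\,d\mu\qquad(G,Y\in\mc{H}).
\]
Define $\phi(z)\in\mc{H}$ by $\ip{G}{\phi(z)}=G(z)$. By symmetry
$\|\phi(z)\|$ is constant on $X$, and our normalization makes it $1$. Put
$K(z,w)=\ip{\phi(z)}{\phi(w)}$.

Let $T_z\subseteq\mc{H}$ be spanned by $\phi(z)$ and its first derivatives
along $X$. Let $P_z$ be the orthogonal projection onto $T_z$.
For $\sigma\in\re$, the equation $P_zG=\sigma\phi(z)$ says that $G(z)=\sigma$
and that $z$ is a critical point of $G$ on $X$.
We write $\nabla_a$ for the Euclidean gradient in $x_a$.

\begin{lemma}\label{lm:basic}
We have $\dim T_z=\tau$ and
\begin{equation}\label{eq:schur}
\int P_z\,d\mu(z)=\frac{\tau}{N}I .
\end{equation}
There are numbers $1\le h_a\le C$ such that, for $G,Y\in\mc{H}$,
\begin{equation}\label{eq:Pz}
\ip{P_zG}{Y}=G(z)Y(z)+\sum_a h_a^{-1}
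\big(\nabla_aG\cdot\nabla_aY-d_a^2\,GY\big)(z).
\end{equation}
Moreover,
\begin{equation}\label{eq:K}
|K(z,w)|\le s(z,w)^2+Cn^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
The vector $\phi(z)$ is a tensor product of unit vectors $\phi_a(x_a)$. So
$\phi(z)$ and its derivatives in different factors are mutually orthogonal.
If $\F=\cpx$, the derivative in the direction $ix_a$ vanishes. The stabilizer
of $x_a$ is transitive on the unit vectors $\F$-orthogonal to $x_a$. Hence the
derivatives in all these directions have the same squared norm $h_a$.
Summing over an orthonormal basis gives the eigenvalue of the spherical
Laplacian:
\[
b(n_a-1)h_a=d_a(d_a+bn_a-2).
\]
This gives $1\le h_a\le C$ and $\dim T_z=\tau$. The spherical gradient of $G$
in the factor $a$ is $\nabla_aG-d_aGx_a$, so \eqref{eq:Pz} follows.
Schur's lemma gives \eqref{eq:schur}.

The kernel $K$ is a product of zonal harmonics. Let $t=\ip{x_a}{y_a}$, and let
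$\omega$ be a coordinate of a random unit vector in $\F^{n_a-1}$.
For $\F=\re$ and $\F=\cpx$ respectively, the factor of index $a$ equals
\[
\E\big(t+i\sqrt{1-t^2}\,\omega\big)^{d_a},\qquad
\E\Big[\big(t+i\sqrt{1-|t|^2}\,\omega\big)
\big(\bar t+i\sqrt{1-|t|^2}\,\bar\omega\big)\Big]^{d_a/2}.
\]
Indeed, these are harmonic forms in $y_a$ that are fixed by the stabilizer of
$x_a$ and equal $1$ at $x_a$. Since $\E|\omega|\le Cn^{-1/2}$, we get
$|K|\le\prod_a\cos^{d_a}\theta_a+Cn^{-1/2}$. By the arithmetic-geometric mean
inequality, the product is at most $s^{d/2}\le s^2$.
\end{proof}

\subsection{Concentration inequalities}

We use three known facts.

First, let $f$ be a polynomial of degree at most $j\le2d$, with values in a
Euclidean space. Then $\|f\|_{L^e(\mu)}\le(e-1)^{j/2}\|f\|_{L^2(\mu)}$ for all
real $e\ge2$. This is hypercontractivity of the Poisson semigroup on the sphere
\cite{Bec}, which passes to products and to vector values by Minkowski's
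inequality. Consequently,
\begin{equation}\label{eq:hyper}
\mu\big\{|f|>t\|f\|_{L^2(\mu)}\big\}\le C\exp(-ct^{2/j})\qquad(t>0).
\end{equation}

Second, let $W_0=0,W_1,\dots,W_r$ be a martingale of symmetric
$\ell\times\ell$ matrices. Suppose its differences have norm at most $R$, and
the sum of the conditional expectations of their squares has norm at most $v$.
The matrix Freedman inequality \cite{Tro} states that
\begin{equation}\label{eq:freedman}
\Pr\Big\{\max_m\|W_m\|\ge t\Big\}\le
2\ell\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).
\end{equation}

Third, let $g$ be a standard Gaussian vector in $\re^D$. For a tensor $f$ of
order $e$, let $I_e(f)$ be the Wick polynomial in $g$ of the symmetrization
of $f$. Wick polynomials of different orders are orthogonal, and
$\E I_e(f)^2\le e!\,\|f\|_F^2$, with equality if $f$ is symmetric. For
symmetric $f,f'$, the product formula \cite[Theorem~2.7.10]{NP} reads
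\begin{equation}\label{eq:wick}
I_e(f)I_e(f')=\sum_{j=0}^e j!\binom ej^2I_{2e-2j}(f\otimes_jf'),
\end{equation}
where $\otimes_j$ contracts $j$ pairs of indices. A harmonic form is the Wick
polynomial of its symmetric coefficient tensor, because that tensor is traceless.

\subsection{Properties of the projections $P_z$}

\begin{lemma}\label{lm:tail}
If $Y\in\mc{H}$ and $\|Y\|\le1$, then for all $t>0$,
\[
\mu\{z:\|P_zY\|>t\}\le C\exp(-cnt^{2/3}).
\]
\end{lemma}

\begin{proof}
We may assume $t\le1$. By \eqref{eq:Pz}, $\|P_zY\|\asymp|\nabla Y(z)|$.
The gradient has degree $d-1$, and its mean square is at most $Cn^{1-d}$ by
\eqref{eq:schur}. So \eqref{eq:hyper} gives the bound
$C\exp(-cnt^{2/(d-1)})$. Now use $d\ge4$.
\end{proof}

Let $\widehat G\in(\re^D)^{\otimes d}$ be the symmetric coefficient tensor of
$G\in\mc{H}$. Polar coordinates in each factor give
\[
d!\,\|\widehat G\|_F^2=\E\,G(g)^2=\frac{\|G\|^2}{N}\prod_a\E|g_a|^{2d_a}.
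\]
Hence $\|\widehat G\|_F=\nu\|G\|$, with $\nu\asymp1$ independent of $G$.
Let $F_i(G)$ be $\widehat G/\nu$, arranged as a $D^i\times D^{d-i}$ matrix.
Then $\|F_i(G)\|_F=\|G\|$ and $F_{d-i}(G)=F_i(G)^T$. Define
\[
\Lambda(G)=\max_{1\le i\le d-1}\|F_i(G)\|^2 .
\]
Since $F_1(G)$ has $D$ rows, $\|G\|^2\le D\Lambda(G)$.

\begin{lemma}\label{lm:var}
For all $G,Y\in\mc{H}$,
\[
\Var_\mu\ip{P_zG}{Y}\le C\frac{n^2}{N^2}\,\Lambda(G)\|Y\|^2 .
\]
\end{lemma}

\begin{proof}
We bound each term of \eqref{eq:Pz}. By hypercontractivity,
\[
\int G^2Y^2\,d\mu\le CN^{-2}\|G\|^2\|Y\|^2\le CnN^{-2}\Lambda(G)\|Y\|^2 .
\]
Let $f=\nabla_aG\cdot\nabla_aY$. The partial derivatives of $G$ and $Y$ are
harmonic of degree $d-1$, so \eqref{eq:wick} applies to their products.
It writes $f(g)$ as a constant plus a combination, with bounded coefficients, of
\[
I_{2d-2i}\big(F_i(G)^TE_aF_i(Y)\big),\qquad 1\le i\le d-1 .
\]
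Here $E_a$ is the coordinate projection that restricts the first contracted
index to the factor $a$. Therefore $\Var f(g)\le C\Lambda(G)\|Y\|^2$.

The form $f$ is homogeneous in each factor and has total degree $2d-2$.
Thus $f(g)=\varrho f(z)$, where $z$ has law $\mu$, and $\varrho$ is a monomial
in the lengths $|g_a|$, independent of $z$. We have
$\E\varrho\ge cn^{d-1}\ge cN/n$. Conditioning on $z$ gives
$\Var f(g)\ge(\E\varrho)^2\Var_\mu f$, which finishes the proof.
\end{proof}

\section{Constructing forms with prescribed extrema}\label{sc:con}

Let $z_1,\dots,z_r$ be independent points with law $\mu$, and let
$Z=\{z_1,\dots,z_r\}$. We write $\E_m$ for expectation given $z_1,\dots,z_m$.
Fix signs $\sigma_1,\dots,\sigma_r\in\{\pm1\}$. We look for $G\in\mc{H}$ with
\begin{equation}\label{eq:interp}
P_{z_j}G=\sigma_j\phi(z_j)\qquad(1\le j\le r),
\end{equation}
and with $|G|<1$ away from $Z$. The sum $\sum_j\sigma_j\phi(z_j)$ satisfies
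\eqref{eq:interp} only approximately. For $r\asymp n^{d-1}$, the required
correction has norm of order $\sqrt r$, so its norm alone does not control its
values. We shall make the correction a martingale.

Three small parameters $\eps,\eta,\delta$ are chosen in this order, with
\[
\eps\le\tfrac12,\qquad\eta\le c\eps^2,\qquad\delta\le c\eta,
\]
for a sufficiently small $c$. The constants in the lemmas do not depend on
them, and $n$ is large in terms of them. We assume
\begin{equation}\label{eq:r}
1\le r\le\delta N/\tau .
\end{equation}

\subsection{Spans of random tangent spaces}

Let $\Pi_m$ be the orthogonal projection onto $(T_{z_1}+\dots+T_{z_m})^\perp$.
Put $\alpha_m=1-m\tau/N\in[1-\delta,1]$, $\beta=\exp(-n^{1/7})$, and
\[
\mc{B}_m=\big\{z\in X:\ \|P_z\Pi_mP_z-\alpha_mP_z\|>n^{-1/2}\big\}.
\]
For $z\notin\mc{B}_m$, let $S_z=S_{m,z}$ be the inverse of $P_z\Pi_mP_z$ on
$T_z$, extended by zero on $T_z^\perp$. Then
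\begin{equation}\label{eq:S}
0\preceq S_z\preceq2P_z,\qquad
-3n^{-1/2}P_z\preceq S_z-\alpha_m^{-1}P_z\preceq3n^{-1/2}P_z .
\end{equation}
The orthogonal projection onto $\Pi_mT_z$ is $\Pi_mS_z\Pi_m$. Hence
\begin{equation}\label{eq:Pi}
\Pi_{m+1}=\Pi_m-\Pi_mS_{m,z_{m+1}}\Pi_m\qquad\text{if }z_{m+1}\notin\mc{B}_m .
\end{equation}

\begin{lemma}\label{lm:span}
Outside an event of negligible probability, $\mu(\mc{B}_m)\le\beta$ for all $m<r$.
\end{lemma}

\begin{proof}
Let $\mc{A}_m$ be the event that $\mu(\mc{B}_j)\le\beta$ and
$z_{j+1}\notin\mc{B}_j$ for all $j<m$. It suffices to show, for each fixed
$w\in X$ and $m<r$, that
\begin{equation}\label{eq:fixedw}
\Pr\big(\mc{A}_m\cap\{w\in\mc{B}_m\}\big)\le\beta^2 .
\end{equation}
Indeed, integration in $w$ and Markov's inequality then give
$\Pr(\mc{A}_m\cap\{\mu(\mc{B}_m)>\beta\})\le\beta$.
So $\Pr(\mc{A}_m\setminus\mc{A}_{m+1})\le2\beta$ and $\Pr(\mc{A}_r)\ge1-2r\beta$.

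Apply Lemma~\ref{lm:tail}, with $t=n^{-5/4}$, to the images under $\Pi_j$ of an
orthonormal basis of $T_w$. It shows that
\begin{equation}\label{eq:trunc}
\|P_z\Pi_jP_w\|^2\le\tau n^{-5/2}
\end{equation}
for all $z$ outside a set of measure $C\tau\exp(-cn^{1/6})$. Therefore, with
probability at least $1-\beta^2/2$, inequality \eqref{eq:trunc} holds at
$z=z_{j+1}$ for every $j<m$.

Consider the operators on $T_w$ given by
\[
Y_j=\alpha_j^{-1}P_w\Pi_jP_w,\qquad Q_j=P_w\Pi_jS_{j,z_{j+1}}\Pi_jP_w .
\]
We set $Q_j=0$ instead if $\mu(\mc{B}_j)>\beta$, if $z_{j+1}\in\mc{B}_j$, or if
$z_{j+1}$ violates \eqref{eq:trunc}. By \eqref{eq:schur} and \eqref{eq:S},
\[
0\preceq Q_j\preceq Cn^{-3/2}I,\qquad \E_jQ_j\preceq\frac{2\tau}{N}I .
\]
When $\mu(\mc{B}_j)\le\beta$, the excluded values of $z_{j+1}$ have measure at
most $2\beta$. The same two formulas then give
\begin{equation}\label{eq:drift}
\Big\|\E_jQ_j-\frac\tau NY_j\Big\|\le Cn^{-1/2}\frac\tau N .
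\end{equation}

Suppose $\mc{A}_m$ holds and \eqref{eq:trunc} is never violated.
By \eqref{eq:Pi}, $\alpha_{j+1}(Y_{j+1}-Y_j)=\frac\tau NY_j-Q_j$ for $j<m$.
Summing, and using \eqref{eq:r} and \eqref{eq:drift}, we get
\[
\|Y_m-P_w\|\le\|W_m\|+C\delta n^{-1/2},\qquad
W_m:=\sum_{j<m}\frac{\E_jQ_j-Q_j}{\alpha_{j+1}} .
\]
Since $\E_jQ_j^2\preceq Cn^{-3/2}\E_jQ_j$, inequality \eqref{eq:freedman}
applies to this martingale with $R,v\le Cn^{-3/2}$. So
$\|W_m\|\le\frac12n^{-1/2}$, except with probability
$2\tau\exp(-c\sqrt n)\le\beta^2/2$. For small $\delta$ it follows that
$\|Y_m-P_w\|\le n^{-1/2}$, and thus $w\notin\mc{B}_m$. This proves
\eqref{eq:fixedw}.
\end{proof}

\subsection{An interpolation algorithm}

Put $\Lambda_0=\eta N/n^2$. The next algorithm meets the conditions
\eqref{eq:interp} one after another.

\begin{alg}\label{alg:int}
(Interpolate at $z_1,\dots,z_r$.) Let $G_0=0$. For $m=0,\dots,r-1$, do the
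following.
\begin{itemize}
\item[Step 1] Call $m$ {\it regular} if $\mu(\mc{B}_m)\le\beta$ and
$\Lambda(G_m)\le\Lambda_0$. In that case let
\[
U_m=\{z\notin\mc{B}_m:\ \|P_zG_m\|\le\eps\}.
\]
Otherwise let $U_m=\emptyset$.

\item[Step 2] Let $J_z=\Pi_mS_{m,z}$ for $z\in U_m$, and $J_z=0$ for
$z\notin U_m$. Find $H\in\mc{H}$ such that the function
\[
\Delta_m(z)=H+J_z\big(\sigma_{m+1}\phi(z)-G_m-H\big)
\]
satisfies $\int\Delta_m\,d\mu=0$.

\item[Step 3] Let $G_{m+1}=G_m+\Delta_m(z_{m+1})$.
\end{itemize}
\end{alg}

Steps 1 and 2 use only $z_1,\dots,z_m$, so $(G_m)$ is a martingale.
If $m$ is not regular, then $H=0$ and $\Delta_m=0$.

\begin{lemma}\label{lm:incr}
Step 2 has a unique solution. For each $m<r$ and each unit vector
$Y\in\mc{H}$, we have:
\begin{itemize}
\item[(i)] If $m$ is regular, then $\mu(X\setminus U_m)$ is negligible.

\item[(ii)] For all $z$, $\Delta_m(z)\in\range\Pi_m$. For $z\in U_m$,
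$P_z(G_m+\Delta_m(z))=\sigma_{m+1}\phi(z)$.

\item[(iii)] For all $z$,
\begin{gather*}
\|\Delta_m(z)-\sigma_{m+1}\phi(z)\mathbf 1_{U_m}(z)\|\le C\eps,\\
|\ip{\Delta_m(z)}{Y}|\le C\|P_z\Pi_mY\|+Cn^{-3/2}.
\end{gather*}

\item[(iv)] $\int\ip{\Delta_m(z)}{Y}^2\,d\mu(z)\le C/N$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume that $m$ is regular. We drop the indices $m$ and $m+1$.
Note that $\|G\|^2\le D\Lambda_0\le C\eta N/n$.

(i) The function $\|P_zG\|^2$ is a polynomial of degree at most $2d$, by
\eqref{eq:Pz}. Its mean is $\tau\|G\|^2/N\le C\eta\le\eps^2/2$. Its variance is
at most $C\eta^2/n$, by Lemma~\ref{lm:var} with $Y=G$. By \eqref{eq:hyper}, it
exceeds $\eps^2$ only on a set of negligible measure. Also $\mu(\mc{B})\le\beta$.

(ii) Put $\bar J=\int J_z\,d\mu$ and $H_0=\int J_z(\sigma\phi(z)-G)\,d\mu$.
The equation in Step 2 is $H=\bar JH-H_0$. By \eqref{eq:schur} and
\eqref{eq:S}, $\|\bar J\|\le2\tau/N$. So the solution exists, is unique, and
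lies in $\range\Pi$. For $z\in U$ we have $P_zJ_z=P_z$, and (ii) follows.

(iii) For $z\in U$, the vector $S_z(\sigma\phi(z)-G)$ lies in $T_z$ and has
norm at most $4$. Hence
$|\ip{H_0}{Y}|\le4\int\|P_z\Pi Y\|\,d\mu\le4\sqrt{\tau/N}$ for every unit $Y$.
Since $d\ge4$,
\[
\|H\|\le C\sqrt{\tau/N}\le Cn^{-3/2}.
\]
The second estimate now follows from
\begin{equation}\label{eq:DY}
\ip{\Delta(z)}{Y}=\ip HY+\mathbf 1_U(z)\,
\ip{S_z(\sigma\phi(z)-G-H)}{P_z\Pi Y}.
\end{equation}
For $z\in U$, the projection of $J_z\phi(z)$ onto $T_z$ is $\phi(z)$. Thus
\[
\|J_z\phi(z)-\phi(z)\|^2=\ip{\phi(z)}{S_z\phi(z)}-1
\le C(\delta+n^{-1/2})\le C\eps^2 .
\]
Also $\|J_z(G+H)\|\le2\eps+2\|H\|$. This proves the first estimate.

(iv) Since $\Delta$ has mean zero, the integral is a variance. By
\eqref{eq:DY} and \eqref{eq:S},
\[
\ip{\Delta(z)}{Y}=\ip HY+\frac{\sigma}{\alpha}\ip{\phi(z)}{\Pi Y}
-\frac1\alpha\ip{P_zG}{\Pi Y}+e(z),
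\]
where $|e(z)|\le Cn^{-1/2}\|P_z\Pi Y\|$ on $U$, and $|e(z)|\le C\sqrt N$
outside $U$. The first term is constant. The second has mean square at most
$C/N$. The third has variance at most $Cn^2\Lambda_0/N^2\le C/N$, by
Lemma~\ref{lm:var}. Finally, \eqref{eq:schur} and (i) give
$\int e^2\,d\mu\le C/N$.
\end{proof}

\subsection{Analysis of the algorithm}

First, we show that the algorithm interpolates at all the points.

\begin{lemma}\label{lm:regular}
Outside an event of negligible probability, every $m<r$ is regular,
$z_{m+1}\in U_m$, and $G=G_r$ satisfies \eqref{eq:interp}.
\end{lemma}

\begin{proof}
We claim that $\Lambda(G_m)\le\Lambda_0$ for all $m$, outside such an event.
Since $F_{d-1}=F_1^T$, it suffices to bound $F_i(G_m)$ for $1\le i\le d-2$.
Fix $i$, and write $M_m=F_i(G_m)$ and $L=M_{m+1}-M_m$. Then
\[
M_{m+1}M_{m+1}^T-M_mM_m^T=\E_m[LL^T]+\zeta_m,
\]
where
\[
\zeta_m=M_mL^T+LM_m^T+LL^T-\E_m[LL^T]
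\]
is a martingale difference. If $m$ is not regular, then $L=0$.

Let $m$ be regular. By Lemma~\ref{lm:incr}, $\|L\|_F\le C$ and
$\E_m(x^TLy)^2\le C|x|^2|y|^2/N$ for all vectors $x,y$. Sum this bound with $y$
in a basis, with $x$ in a basis, and with $y$ running over the rows of $M_m$.
We obtain, respectively,
\[
\|\E_m[LL^T]\|\le\frac{CD^{d-i}}N\le\frac Cn,\qquad
\|\E_m[L^TL]\|\le\frac{CD^i}N\le\frac C{n^2},
\]
\[
\|\E_m[LM_m^TM_mL^T]\|\le\frac{C\|G_m\|^2}N\le\frac Cn .
\]
Note that $\|M_m\|^2\le\Lambda_0$ and $\Lambda_0\ge c\eta n^2$. Using
$(W+W^T)^2\preceq2(WW^T+W^TW)$, we get
\[
\|\zeta_m\|\le C\sqrt{\Lambda_0},\qquad
\|\E_m\zeta_m^2\|\le C\Big(\frac{\Lambda_0}{n^2}+\frac1n\Big)
\le\frac{C\Lambda_0}{n^2}.
\]

By \eqref{eq:r}, $r/n\le C(\delta/\eta)\Lambda_0$. As $\delta/\eta$ is small,
the terms $\E_m[LL^T]$ have total norm at most $\Lambda_0/2$. Apply
\eqref{eq:freedman} to $\sum\zeta_m$, with $t=\Lambda_0/2$,
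$R=C\sqrt{\Lambda_0}$ and $v=C\Lambda_0^2/n$. The probability of reaching $t$
is at most $2D^d\exp(-c\sqrt\eta\,n)$. This proves the claim.

By the claim and Lemma~\ref{lm:span}, all $m$ are regular outside an event of
negligible probability. By Lemma~\ref{lm:incr}(i), we may also assume that
$z_{m+1}\in U_m$ for all $m$. By Lemma~\ref{lm:incr}(ii), $G_j$ then meets the
condition at $z_j$, and all later increments are orthogonal to $T_{z_j}$.
\end{proof}

Second, we bound $G_r$ at a fixed point. The contributions of the nearby
points $z_j$ have to be set aside. For $w\in X$, let
\[
\mc{I}(w)=\{j:\ z_j\in U_{j-1},\ s(z_j,w)\ge\eps\}.
\]

\begin{lemma}\label{lm:point}
For each fixed $w\in X$ and $t>0$,
\[
\Pr\Big\{\Big|G_r(w)-\sum_{j\in\mc{I}(w)}\sigma_jK(z_j,w)\Big|>t\Big\}
\le2\exp\big((C-c\eps^{-1/3}t)\,n\big).
\]
\end{lemma}

\begin{proof}
The difference equals $\xi_1+\dots+\xi_r$, where
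\[
\xi_j=\ip{\Delta_{j-1}(z_j)}{\phi(w)}-\sigma_jK(z_j,w)\mathbf 1\{j\in\mc{I}(w)\}.
\]
Fix $j$, write $\xi=\xi_j$, and condition on $z_1,\dots,z_{j-1}$.
We have $|\E\xi|\le\mu\{s(\cdot,w)\ge\eps\}$, which is negligible by
\eqref{eq:hyper}. Lemma~\ref{lm:incr}(iv) and $\int K(z,w)^2\,d\mu(z)=1/N$ give
$\E\xi^2\le C/N$. There are also constants $C_1,c_1$ with
\begin{equation}\label{eq:xi}
|\xi|\le C_1\eps,\qquad
\Pr\{|\xi|>u\}\le C\exp(-2c_1nu^{2/3})\quad(u>0).
\end{equation}
The first bound follows from Lemma~\ref{lm:incr}(iii) and \eqref{eq:K}.
The second follows from Lemmas~\ref{lm:incr}(iii) and \ref{lm:tail}, because
$|K(z,w)|\le\|P_z\phi(w)\|$. It is trivial when $u=O(n^{-3/2})$.

Let $|\lambda|=c_1(C_1\eps)^{-1/3}n$, so that $|\lambda|u\le c_1nu^{2/3}$ for
$0\le u\le C_1\eps$. Applying \eqref{eq:xi} with $u=l/|\lambda|$ gives
\begin{align*}
\E\big[e^{|\lambda\xi|};\,|\lambda\xi|>1\big]
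&\le\sum_{1\le l\le C_1\eps|\lambda|}e^{l+1}\Pr\{|\lambda\xi|>l\}\\
&\le C|\lambda|\exp\big(-c_1n|\lambda|^{-2/3}\big).
\end{align*}
This is negligible, since $n|\lambda|^{-2/3}$ is a fixed multiple of $n^{1/3}$.
As $e^x\le1+x+x^2$ for $|x|\le1$, we conclude that
\[
\E e^{\lambda\xi}\le1+\lambda\E\xi+\lambda^2\E\xi^2
+\E\big[e^{|\lambda\xi|};\,|\lambda\xi|>1\big]\le\exp(C\lambda^2/N).
\]
Multiplying these conditional bounds yields
\[
\E\exp\Big(\lambda\sum_j\xi_j\Big)\le\exp(Cr\lambda^2/N)
\le\exp(C\delta\eps^{-2/3}n)\le e^{Cn}.
\]
Markov's inequality, for both signs of $\lambda$, completes the proof.
\end{proof}

Third, we pass from fixed points to all of $X$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:format}. There are $c>0$ and $n_0$, depending only on $d$ and
$\kappa$, such that the following holds for $n\ge n_0$ and $1\le r\le cn^{d-1}$.
Let $z_1,\dots,z_r\in X$ be independent and uniform, and fix signs
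$\sigma_1,\dots,\sigma_r$. With probability at least $1-\exp(-n^c)$, there is
$G\in V$ such that $G(z_j)=\sigma_j$ for all $j$, and
\begin{equation}\label{eq:main}
|G(w)|\le1-\frac{\dist(w,Z)^2}{12d}\qquad\text{for all }w\in X .
\end{equation}
\end{theorem}

\begin{proof}
Put $\rho=1/(8d^4)$ and $\eps_0=\rho^2/(6d(2d+3))$. Let $\mc{N}$ be an
$\eps_0$-net of $X$ in the geodesic metric, with $|\mc{N}|\le e^{Cn}$.
Choose $\eps$ so small that the bound of Lemma~\ref{lm:point}, for $t=\eps_0$,
is at most $e^{-n}/|\mc{N}|$. Then choose $\eta$ and $\delta$, and choose $c$
so that \eqref{eq:r} holds. Let $G=G_r$ be the output of
Algorithm~\ref{alg:int}. Outside an event of negligible probability:
\begin{itemize}
\item[(a)] $G$ satisfies \eqref{eq:interp};
\item[(b)] $|G(w)|\le\eps_0+\sum_{j\in\mc{I}(w)}|K(z_j,w)|$ for all $w\in\mc{N}$;
\item[(c)] in each factor, the components of $z_i$ and $z_j$ have inner product
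of modulus at most $n^{-1/4}$ whenever $i\ne j$.
\end{itemize}
These follow from Lemma~\ref{lm:regular}, Lemma~\ref{lm:point} and
\eqref{eq:hyper}, respectively. The rest of the argument is deterministic.

Let $s^*(w)=\max_js(z_j,w)$. By (c), the Gram matrix of any $l$ of the
components in one factor has norm at most $1+ln^{-1/4}$. So any $l$ of the
numbers $s(z_j,w)$ have sum at most $1+ln^{-1/4}$. It follows that
$|\mc{I}(w)|\le2/\eps$ and
\[
\sum_{j\in\mc{I}(w)}s(z_j,w)^2\le s^*(w)\big(1+2\eps^{-1}n^{-1/4}\big).
\]
Together with (b) and \eqref{eq:K}, this gives $|G|\le s^*+2\eps_0$ on $\mc{N}$.

Along a unit speed geodesic of $X$, the function $G$ is a trigonometric sum with
frequencies at most $d$. By Bernstein's inequality, its derivative of order $l$
is bounded by $d^l\max_X|G|$. Hence
$\max_X|G|\le1+2\eps_0+d\eps_0\max_X|G|$, and so $\max_X|G|\le2$.
Thus $G$ is $2d$-Lipschitz, while $s^*$ is $1$-Lipschitz. By \eqref{eq:sdist},
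for all $w\in X$,
\[
|G(w)|\le s^*(w)+(2d+3)\eps_0\le1-\frac{\dist(w,Z)^2}{3d}+\frac{\rho^2}{6d}.
\]
In particular,
\begin{equation}\label{eq:far}
|G(w)|\le1-\frac{\dist(w,Z)^2}{6d}\qquad\text{if }\dist(w,Z)\ge\rho .
\end{equation}

It remains to treat $w=(y_a)$ with $t_0:=\dist(w,Z)=\dist(w,z_j)\in(0,\rho)$.
Multiply the components $x_a$ of $z_j$ by unit scalars, so that
$y_a=x_a\cos\theta_a+x_a'\sin\theta_a$ with a unit vector $x_a'$ that is
$\F$-orthogonal to $x_a$. This changes $G(z_j)$ at most by a sign, and the
point remains critical. Consider the unit speed geodesic
\[
\gamma(t)=\big(x_a\cos(t\theta_a/t_0)+x_a'\sin(t\theta_a/t_0)\big)_a ,
\]
for which $\gamma(t_0)=w$. Let $\psi=\pm G\circ\gamma$, with $\psi(0)=1$.
By (a), $\psi'(0)=0$. Since $|\psi'''|\le2d^3$, Taylor's formula gives
\[
\Big|\frac{1-\psi(t)}{t^2}+\frac{\psi''(0)}2\Big|\le\frac{d^3\rho}3=\frac1{24d}
\qquad(0<t\le\rho).
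\]
By (c), the other points of $Z$ have distance at least $1$ from $z_j$. Hence
$\dist(\gamma(\rho),Z)=\rho$, and \eqref{eq:far} gives
$(1-\psi(\rho))/\rho^2\ge1/(6d)$. Comparing $t=\rho$ with $t=t_0$, we get
$(1-\psi(t_0))/t_0^2\ge1/(12d)$. Finally, $\psi(t_0)\ge1-d^2\rho^2>0$.
So $|G(w)|=\psi(t_0)$, and \eqref{eq:main} holds.
\end{proof}

\section{Decomposition of random separable matrices}\label{sc:dec}

In this section all degrees $d_a$ are even. We first determine the order of the
threshold for uniqueness, and then turn to semidefinite relaxations.

\subsection{The threshold}

For $z\in X$, let $\ev_z\in V^*$ be evaluation at $z$. Points at distance zero
give the same functional, and we identify them. The $\ev_z$ generate a convex
cone $\mathscr{C}\subseteq V^*$. It is closed, because
$\prod_a|x_a|^{d_a}\in V$ equals $1$ on $X$. Its dual is the cone of
nonnegative forms in $V$. A {\it representing measure} for $A\in V^*$ is a
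positive measure $\omega$ on $X$ with $A(f)=\int f\,d\omega$ for all $f\in V$.

For bi-quadratic forms, $\ev_{(u,v)}$ corresponds to $(uu^T)\otimes(vv^T)$.
Then $\mathscr{C}=\mathscr{S}^{p,q}$, S-decompositions are finitely atomic
representing measures, and
\[
\dim V=\tfrac14p(p+1)q(q+1),\qquad\tau=p+q-1 .
\]

\begin{theorem}\label{thm:threshold}
Assume \eqref{eq:format}, with all $d_a$ even and $n\ge n_0(d,\kappa)$.
Let $z_1,\dots,z_r\in X$ be independent and uniform. Then we have:
\begin{itemize}
\item[(i)] Let $1\le r\le cn^{d-1}$. With probability at least $1-\exp(-n^c)$,
there is $f\in V$ with
\begin{equation}\label{eq:f}
f(z_j)=0\quad(1\le j\le r),\qquad f\ge\frac{\dist(\cdot,Z)^2}{12d}\ \text{ on }X,
\end{equation}
and $\ev_{z_1},\dots,\ev_{z_r}$ generate an exposed simplicial face of
$\mathscr{C}$. For all $c_j>0$, the functional $A=\sum_jc_j\ev_{z_j}$ then has
$\sum_jc_j\delta_{z_j}$ as its only representing measure.

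\item[(ii)] Let $r\ge\tau^{-1}\dim V+\tau$, a bound of order $n^{d-1}$.
Almost surely, no nonzero nonnegative form in $V$ vanishes on $Z$.
For all $c_j>0$, the functional $A$ is then interior to $\mathscr{C}$, and each
point of $X$ is an atom of a finitely atomic representing measure for $A$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Apply Theorem~\ref{thm:main} with all $\sigma_j=1$, and put
$f=\prod_a|x_a|^{d_a}-G$. This form satisfies \eqref{eq:f}, so it exposes the
cone generated by the $\ev_{z_j}$. The zero set of a nonzero form has measure
zero, and $r\le\dim V$. Hence the $\ev_{z_j}$ are almost surely linearly
independent. If $\omega$ represents $A$, then $\int f\,d\omega=A(f)=0$.
So $\omega$ is carried by $Z$, and linear independence determines its weights.

(ii) For $z\in X$, let $\widehat T_z\subseteq V^*$ be the space of directional
derivatives at $z$, in all directions of $\re^D$. It contains $\ev_z$ and has
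dimension $\tau$. Let $\Sigma_m=\widehat T_{z_1}+\dots+\widehat T_{z_m}$.
We claim that $\Sigma_r=V^*$ almost surely. This is the generic rank bound of
Taveira Blomenhofer and Casarotti \cite{BC}. We include its proof.

Let $z,z_1,z_2,\dots$ be independent and uniform. The number
$e_m=\dim(\widehat T_z\cap\Sigma_m)$ is almost surely constant, and it is
nondecreasing in $m$. Suppose $0<e_m=e_{m+1}$. Then the intersection does not
change if we add $z_{m+1}$ and remove $z_1$. Repeating this, we can replace
$z_1,\dots,z_m$ by $z_{m+1},\dots,z_{2m}$. So the intersection is almost surely
a subspace $W_z$ that depends only on $z$. Let $W\ne0$ be the smallest subspace
containing $W_z$ for almost all $z$. The group $\prod_a\mathrm{GL}(n_a,\F)$
permutes the spaces $\widehat T_z$ and preserves null sets, so it preserves $W$.
It acts irreducibly on $V^*$. Hence $\Sigma_m\supseteq W=V^*$ almost surely.
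The same conclusion holds if $e_m=\tau$, since then $\Sigma_m$ contains almost
every $\ev_z$.

Let $m_0$ be the first index with $\Sigma_{m_0}=V^*$. By the above, at most
$\tau-1$ indices $m<m_0$ have $e_m>0$. Since
$\dim\Sigma_{m+1}-\dim\Sigma_m=\tau-e_m$, we get $(m_0-\tau+1)\tau\le\dim V$.
This proves the claim.

A nonnegative form that vanishes on $Z$ has zero gradient there. It is
annihilated by $\Sigma_r$, so it is zero. Thus $A$ is positive on every nonzero
element of the dual cone, which means that $A$ is interior. For each $w\in X$
we then have $A-t\ev_w\in\mathscr{C}$ for small $t>0$.
\end{proof}

\subsection{Convergence of the semidefinite algorithm}

We return to real bi-quadratic forms. Algorithm~4.2 of \cite{NZ} chooses an
objective $R\in\re[x,y]$ of degree $6$. For $t=3,4,\dots$, it minimizes $L(R)$
over the linear functionals $L$ on polynomials of degree at most $2t$ that
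agree with $A$ on bi-quadratic forms and satisfy
\begin{equation}\label{eq:sdp}
\begin{gathered}
L\big(h\,(x^Tx-1)\big)=L\big(h\,(y^Ty-1)\big)=0,\\
L(h^2)\ge0,\qquad L\big(h^2\textstyle\sum_ix_i\big)\ge0,\qquad
L\big(h^2\textstyle\sum_iy_i\big)\ge0,
\end{gathered}
\end{equation}
for all polynomials $h$ of admissible degree. Let $M_l(L)$ be the matrix of the
quadratic form $L(h^2)$ on polynomials of degree at most $l$. The algorithm
stops when $M_{l-1}(L)$ and $M_l(L)$ have equal rank for some $2\le l\le t$.
It then extracts an S-decomposition of $A$, by the flat extension theorem
\cite{CuF}.

\begin{theorem}\label{thm:sdp}
Let $n\le p,q\le\kappa n$ and $1\le r\le cn^3$. On the event of
Theorem~\ref{thm:threshold}(i), the following holds for all weights $c_j>0$ and
all objectives $R$. Applied to the matrix \eqref{eq:A}, the algorithm stops
after finitely many relaxations and returns the decomposition \eqref{eq:A}.
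\end{theorem}

\begin{proof}
Each relaxation is feasible, as we can choose the signs of $u_j$ and $v_j$ to
make their coordinate sums nonnegative. Its feasible set is compact, because
$L(1)=\operatorname{trace}A$ and \eqref{eq:sdp} bounds all moments by $L(1)$.
So a minimizer exists.

Let $\widetilde Z$ consist of the $4r$ points $(\pm u_j,\pm v_j)$, and put
$l=4r$. Polynomials of degree less than $l$ interpolate all functions on
$\widetilde Z$. From each monomial of degree $l$ subtract such an interpolant.
This gives polynomials $h_1,h_2,\dots$ that vanish on $\widetilde Z$.
Let $f$ be the bi-quadratic form in \eqref{eq:f}. For small $\theta>0$,
\[
\widetilde f:=f-\theta\sum_ih_i^2\ \ge\ \frac{\dist(\cdot,Z)^2}{96}
\]
on the bi-sphere. So $\widetilde f$ has minimum value zero there, and its
Hessian along the bi-sphere is positive definite at every minimizer.

For such a polynomial, Lasserre's hierarchy on the bi-sphere has finite
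convergence \cite[Theorem~1.1]{Nie}. Thus, for all large $t$, every $L$
satisfying \eqref{eq:sdp} has $L(\widetilde f)\ge0$. If $L$ is feasible, then
$L(f)=A(f)=0$, and therefore $L(h_i^2)=0$ for all $i$. So each $h_i$ lies in
the kernel of $M_l(L)$. The columns of degree $l$ are then combinations of
those of lower degree, and the rank condition holds. Whenever the algorithm
stops, its output is an S-decomposition of $A$. By uniqueness it is \eqref{eq:A}.
\end{proof}

\subsection{A comparison}

For $p=q=n$ there are three ranges of $r$, separated by small gaps.
If $r\le(n-1)^2$, uniqueness can be read from the range of $A$.
If $n^2\le r\le cn^3$, the matrix $A$ is almost surely positive definite, so
its range carries no information. Its decomposition is nevertheless unique.
The form $f$ in \eqref{eq:f} is then not a sum of squares, and $A-tI$ is
positive definite but not separable for all small $t>0$.
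If $r\ge(1/8+o(1))n^3$, uniqueness fails.

Theorem~\ref{thm:sdp} gives no bound on the order of the last relaxation.
In particular, it does not provide a polynomial time method in the middle range.

\section{Examples}\label{sc:ex}

We spell out Theorems~\ref{thm:main} and \ref{thm:threshold} in three other
formats. In each of them, the statements for small $r$ hold with probability at
least $1-\exp(-n^c)$.

\subsection{Quantum states, moments and tensors}

\begin{example}
Let $\F=\cpx$, $k\ge2$, $n_a=n$ and $d_a=2$. Then $V$ is the space of Hermitian
operators on $(\cpx^n)^{\otimes k}$, and $\mathscr{C}$ is the cone of fully
separable states. A mixture of $r\le cn^{2k-1}$ random pure product states lies
on the boundary of $\mathscr{C}$. It is prepared by exactly one ensemble of
pure product states, although its rank is at most $n^k$. For
$r\ge Cn^{2k-1}$ it is an interior point. When $k=2$ and $n^2\le r\le cn^3$,
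both the state and its partial transpose are positive definite. So the state is
a limit of entangled states with positive partial transpose.
\end{example}

\begin{example}
Let $\F=\re$ and $k=1$, with $d\ge4$ even. For $r\le cn^{d-1}$ random lines in
$\re^n$, there is a nonnegative form of degree $d$ whose real zero set is the
union of these lines. The order $n^{d-1}$ is optimal. Dually, a positive
measure on $r$ such points of projective space is determined, among all
positive measures, by its moments of degree $d$. A nonzero sum of squares
cannot vanish at $\binom{n+d/2-1}{d/2}$ general points.
\end{example}

\begin{example}
Let $\F=\re$, $k=d\ge4$, $n_a=n$ and $d_a=1$. Consider a tensor
\[
T=\sum_{j=1}^rc_j\,x_{j,1}\otimes\dots\otimes x_{j,d},\qquad r\le cn^{d-1},
\]
with $c_j>0$ and independent random unit vectors $x_{j,a}$. Let $G$ be given by
Theorem~\ref{thm:main}, with all $\sigma_j=1$. Pairing $G$ with any expansion
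of $T$ into unit rank one tensors, with coefficients $c_i'\ne0$, gives
$\sum_i|c_i'|\ge\sum_jc_j$. Equality forces every term to be proportional to
one of the given terms, and these are linearly independent. So the nuclear norm
of $T$ is $\sum_jc_j$, and only the given expansion attains it. This holds up
to a constant fraction of the generic rank. For tensors of order three, results
of this type are known up to $n^{3/2}$, within logarithmic factors \cite{KP};
see also \cite{LPST}.
\end{example}

\subsection{Remark}

The scale $n^3$ also appears in the work of Aubrun, Szarek and Ye \cite{ASY}.
They showed that a random induced state on $\cpx^n\otimes\cpx^n$ changes from
entangled to separable when the dimension of the environment passes $n^3$, up
to logarithmic factors. There a witness only has to separate a state strictly
from the cone. Our matrices are separable by construction, and the witness must
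touch the cone at every prescribed point. This is why exact interpolation is
needed.

We have not determined the constant in the threshold. Our proof also does not
cover total degree three, or formats in which $q/p$ is unbounded.

\end{document}
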